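# Uniformly Convex Envelopes of Multi-layer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Norm-bounded multi-layer perceptrons with an entire activation function lie in a reproducing kernel Hilbert space, with a norm that depends neither on the widths nor on the input dimension. We ask which networks keep this property when the Hilbert space is relaxed to a uniformly convex Banach space, and we show that they are exactly those with a real analytic activation. Spaces of $L_p$ combinations of fixed features suffice. We identify their critical exponent at every depth, and we prove that no Banach space improves on their convexity constant by more than a factor 13. For tanh networks the critical exponent is given by an iterated arctangent.

## Introduction

One way to study a class of neural networks is to place it inside a linear space with good geometry. Scetbon and Harchaoui (2021), extending Zhang et al. (2016), do so with the dot-product kernel
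$$K_N(x,x')=\tilde\sigma\circ\dots\circ\tilde\sigma(x\cdot x'),\qquad \tilde\sigma(t)=\sum_{n\ge0}\frac{|\sigma^{(n)}(0)|}{n!}t^n. \tag{1}$$
Its reproducing kernel Hilbert space (RKHS) contains the networks with $N$ hidden layers and activation $\sigma$. They call it a *Hilbertian envelope*. Their construction assumes that $\sigma$ is entire, which leaves out tanh, softplus, Swish and the ReLU.

Much of the theory of regularized learning uses the parallelogram law only as an inequality,
$$\|f+g\|^2+\|f-g\|^2\ \ge\ 2\|f\|^2+2\kappa\|g\|^2. \tag{2}$$
Suppose that a norm satisfies (2) and dominates the supremum norm. On $\ell$ examples, its ball of radius $\rho$ then has Rademacher complexity $O(\rho/\sqrt{\kappa\ell})$, and mirror descent has regret $O(\rho\sqrt{\ell/\kappa})$ for convex Lipschitz losses (Kakade et al., 2008; Srebro et al., 2011).

This suggests a question: *which networks have a uniformly convex envelope, and how large can $\kappa$ be?* In a fixed dimension, a Sobolev space contains all Lipschitz networks. We therefore require, as (1) achieves, that the constants be independent of the dimension.

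We show that such an envelope exists for all depths and weight bounds if and only if $\sigma$ is real analytic. The best $\kappa$ is governed by how far the networks extend to complex inputs. For instance, tanh networks with weight bound one have a Hilbertian envelope with two hidden layers but not with three, and their best $\kappa$ at depth $N$ is of order $1/N$.

Sec. 1 defines envelopes and the relevant complex domains. Sec. 2 states the main results. Sec. 3 applies them to standard activations, which are collected in Table 1.

**Related work.**

*Hilbertian envelopes.* Exact embeddings for entire activations are due to Zhang et al. (2016), Bietti and Mairal (2019) and Scetbon and Harchaoui (2021). For the logistic function, Shalev-Shwartz et al. (2011) give an approximate embedding whose norm grows with the accuracy. Wu and Long (2022) estimate the Kolmogorov widths of shallow networks. We consider exact containment, at any depth, and we prove converses.

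*Banach spaces of networks.* Variation spaces contain networks with general activations (Bach, 2017; Bartolucci et al., 2021, 2024; Nakhleh and Nowak, 2026), but their norms are of $\ell_1$ type. Uniformly convex reproducing kernel Banach spaces were studied by Zhang et al. (2009), and $L_p$ random feature spaces by Celentano et al. (2021). Schölpple and Steinwart (2023) and Lu et al. (2024) study embeddings of function classes on a fixed domain into Hilbert and $L_p$-type spaces. We are not aware of an earlier characterization of the networks that admit a dimension-free uniformly convex envelope.

*Tools.* Our necessary conditions use Pisier's (1982) theorem on holomorphic semigroups, complex hypercontractivity (Weissler, 1979; Epperson, 1989; Lieb, 1990; Janson, 1997), and the tensorization of (2) used by Ben-Aroya et al. (2008). Our construction combines Gelfand theory with a low-rank truncation in the spirit of Frieze and Kannan (1999).

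## 1. Multi-layer Perceptrons and their Envelopes

We write $|\cdot|$ for the Euclidean or Hermitian norm and $\zeta\cdot\xi=\sum_j\zeta_j\xi_j$ for the bilinear product. Throughout, $1<p\le2$ and $p'=p/(p-1)$.

**Multi-layer perceptrons.** Fix a continuous $\sigma:\mathbb R\to\mathbb R$, a weight bound $L>0$ and a bias bound $L_0\ge0$. Define classes of functions on $\mathbb R^d$ by
$$\mathcal G_0^d=\{x\mapsto c+w\cdot x:\ |w|\le L,\ |c|\le L_0\},$$
$$\mathcal G_{i+1}^d=\Big\{c+\sum_{j=1}^n w_j\,\sigma(g_j):\ n\ge1,\ g_j\in\mathcal G_i^d,\ \sum_j|w_j|\le L,\ |c|\le L_0\Big\}.$$
These are the weight constraints of Zhang et al. (2016), and the widths are arbitrary. For $N\ge1$, let $\mathcal F^d_{N,L}=\bigcup_{i\le N}\mathcal G_i^d$, and let $\mathcal F_{N,L}$ denote the family over all $d$.

Each $\mathcal G_i^d$ is stable under multiplication by $s\in[-1,1]$. Moreover, $f\circ V\in\mathcal G_i^d$ whenever $f\in\mathcal G_i^m$ and $V:\mathbb R^d\to\mathbb R^m$ is a linear contraction.

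**Envelopes.** An *envelope* of $\mathcal F_{N,L}$ is a sequence $(B_d)_{d\ge2}$ of real Banach spaces of functions on $S^{d-1}$ such that $\|f\|_\infty\le\|f\|_{B_d}$ for all $f\in B_d$, and
$$\rho:=\sup_{d}\ \sup_{f\in\mathcal F^d_{N,L}}\|f\|_{B_d}<\infty .$$
We call $\rho$ its radius. We consider four geometries, from the most to the least restrictive.

- It is an *$L_p$-envelope* if each $B_d$ consists of the functions $x\mapsto\int a\,\phi_x\,d\mu$ with $a\in L_p(\mu)$, normed by the least possible $\|a\|_p$. The measure $\mu$ and the features $\phi_x$ are arbitrary, subject to $\|\phi_x\|_{p'}\le1$. The case $p=2$ is that of an RKHS, and we call it *Hilbertian*.
- It is *$\kappa$-convex*, for $0<\kappa\le1$, if each $B_d$ satisfies (2).
- It is *uniformly convex* if the $B_d$ have a common modulus of uniform convexity.
- It has *nontrivial type* if the $\ell_2$-sum of the $B_d$ does not contain the spaces $\ell_1^n$ uniformly.

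An $L_p$-envelope is $(p-1)$-convex, since $L_p$ satisfies (2) with $\kappa=p-1$ (Ball et al., 1994) and (2) passes to quotients. A uniformly convex envelope has nontrivial type, since its $\ell_2$-sum is uniformly convex (Day, 1941).

**Lens domains.** Let
$$\Lambda_p=\big\{\zeta\in\ell_2(\mathbb C):\ (2-p)\,|1-\zeta\cdot\zeta|\le p\,(1-|\zeta|^2)\big\},\qquad \Lambda_p^d=\Lambda_p\cap\mathbb C^d .$$
These convex sets increase with $p$, from the real unit ball as $p\downarrow1$ to the complex unit ball at $p=2$. The set $\Lambda_p^1$ is Weissler's lens, with tips $\pm1$ and highest point $i\sqrt{p-1}$.

**Complex inputs.** For a real analytic $\sigma$, let $\Sigma$ be its Mittag-Leffler star, the set of $z\in\mathbb C$ such that $\sigma$ continues analytically along $[0,z]$. This set is open and contains $\mathbb R$, and $\sigma$ extends holomorphically to it.

We view all networks as functions on $\ell_2$ that depend on finitely many coordinates. We say that $\mathcal F_{N,L}$ is *regular* on $Z\subset\ell_2(\mathbb C)$ if there is one compact set $K\subset\Sigma$ that contains every argument of $\sigma$ when any network of the class is run on any input in $Z$.

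## 2. Geometry of Envelopes on the Sphere

**Existence.** Our first result answers the qualitative question. It is proved in Appendix D.

**Theorem 2.1.** *For a continuous activation $\sigma$, the following are equivalent.*

- *(a) $\sigma$ is real analytic.*
- *(b) For all $N$ and $L$, the class $\mathcal F_{N,L}$ has an $L_p$-envelope for some $p>1$.*
- *(c) For all $N$ and $L$, it has a uniformly convex envelope.*
- *(d) For all $L$, the class $\mathcal F_{1,L}$ has an envelope of nontrivial type.*

*If (d) holds for one value of $L$, then $\sigma$ is real analytic on $(-L,L)$. Hilbertian envelopes exist for all $N$ and $L$ if and only if $\sigma$ is entire.*

Thus every envelope of ReLU networks has the $\ell_1$ geometry seen in variation spaces. Infinite differentiability of the activation does not suffice to avoid it.

**The critical exponent.** All our envelopes come from the following criterion, proved in Appendix B.

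**Proposition 2.2.** *Let $\sigma$ be real analytic. If $\mathcal F_{N,L}$ is regular on $\Lambda_p$, then it has an $L_p$-envelope.*

The difficulty is to lose nothing from one layer to the next. We treat a whole class of networks as a single element of a Banach algebra, and we follow its spectrum instead of its norm. Applying $\sigma$ is then holomorphic functional calculus. The main step shows that averaging over arbitrarily many neurons stays within a subalgebra where the spectrum of an element is the closure of its range on $\Lambda_p$.

The criterion is sharp up to the endpoint, as we show in Appendix C.

**Theorem 2.3.** *Let $\sigma$ be real analytic, fix $N$ and $L$, and consider the property*

$(\mathrm H_p)$ *there is $M<\infty$ such that, for all $d$, every $f\in\mathcal F^d_{N,L}$ extends from the open real unit ball to a holomorphic function on the interior of $\Lambda_p^d$ that is bounded by $M$.*

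- *(i) If $\mathcal F_{N,L}$ has an $L_p$-envelope of radius $\rho$, then $(\mathrm H_p)$ holds with $M=\rho$.*
- *(ii) If $(\mathrm H_p)$ holds, then for every $1<q<p$ the class is regular on $\Lambda_q$ and has an $L_q$-envelope.*

Hence the supremum $p^*$ of the exponents of $L_p$-envelopes equals the supremum of the $p$ for which $(\mathrm H_p)$ holds.

**Other Banach spaces.** Let $\kappa^*$ be the supremum of the $\kappa$ for which $\mathcal F_{N,L}$ has a $\kappa$-convex envelope of any kind. Appendix E shows that $L_p$ spaces are optimal up to an absolute constant, whatever the activation and the depth.

**Theorem 2.4.** *Let $\sigma$ be real analytic. If $\mathcal F_{N,L}$ has a $\kappa$-convex envelope, then it has an $L_p$-envelope for every $1<p<1+\kappa/13$. Consequently*
$$p^*-1\ \le\ \kappa^*\ \le\ 13\,(p^*-1).$$

## 3. Examples with Standard Activations

| Activation | Hidden layers | Exponents $p\in(1,2]$ with an $L_p$-envelope |
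|---|---|---|
| exp, sin, erf, GELU | any | all |
| tanh | $N$ | $p<1+\tau_N^2$ |
| logistic, Swish, softplus | 1 | $p<1+\pi^2/L^2$ |
| softplus with $L\le1$ | any | all |
| ReLU, its powers, ELU | any | none, and no uniformly convex envelope |

*Table 1: Envelopes of networks with weight bound $L$. The sequence $\tau_N$ is defined in Corollary 3.1.*

**Tanh networks.** In this case the threshold is explicit, endpoint included. The computation is in Appendix F.

**Corollary 3.1.** *Let $\sigma=\tanh$, and define*
$$\tau_1=\frac{\pi}{2L},\qquad \tau_{N+1}=\frac{\arctan\tau_N}{L}.$$
*For $1<p\le2$, the class $\mathcal F_{N,L}$ has an $L_p$-envelope if and only if $p<1+\tau_N^2$. Moreover,*
$$\min(1,\tau_N^2)\le\kappa^*\le e\,\tau_N^2 .$$

**Convexity and depth.** The recursion has four regimes.

- If $L\le\pi/4$, there is a Hilbertian envelope at every depth.
- If $\pi/4<L<1$, Hilbertian envelopes disappear at a finite depth. The exponent $p^*$ decreases to $1+\tau_\infty^2$, where $\tau_\infty>0$ solves $L\tau=\arctan\tau$.
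- If $L=1$, then $p^*-1\sim 3/(2N)$. Since $\tau_2\approx1.004$ and $\tau_3\approx0.787$, a Hilbertian envelope exists exactly for $N\le2$.
- If $L>1$, then $p^*-1\sim c_LL^{-2N}$ for some $c_L>0$.

**New Hilbertian envelopes.** Proposition 2.2 goes beyond (1) even for $p=2$. For the softplus $\sigma(t)=\log(1+e^t)$, the series $\tilde\sigma$ has radius of convergence $\pi$, and
$$\tilde\sigma(t)=\log2+t/2-\log\cos(t/2)\ \ge\ t+1/4\qquad\text{on }[0,\pi).$$
The kernel (1) therefore diverges after finitely many layers. Nevertheless, softplus networks with $L\le1$ have a Hilbertian envelope at every depth.

**Conclusion.** Entire activations correspond to Hilbertian envelopes, and real analytic activations to uniformly convex ones. In the second case, the convexity available at a given depth is set by the complex singularities of the networks. Our construction shows that the radius is finite but does not estimate it, and we make no claim of computational efficiency. We do not know whether $\kappa^*=p^*-1$.

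## Appendix

**Outline.** Appendix A records elementary facts on lens domains. Appendix B constructs the envelopes. Appendices C, D and E prove the three theorems, and Appendix F treats the examples.

## A. Basic Facts

For $r>1$ and a complex vector or scalar $\xi$, put
$$[\xi]_r^2=(r-1)|\operatorname{Re}\xi|^2+|\operatorname{Im}\xi|^2 .$$
Since $(p-1)(p'-1)=1$, the real norms $[\cdot]_p$ and $[\cdot]_{p'}$ are dual for the pairing $\operatorname{Re}(\xi\cdot\eta)$. We also have
$$2(p-1)[\xi]_{p'}^2=p|\xi|^2+(2-p)\operatorname{Re}(\xi\cdot\xi).$$
Apply this identity to $\xi=\beta$ and to $\xi=\beta\zeta$, subtract, and minimize over the argument of $\beta$. This gives
$$\zeta\in\Lambda_p\iff[\beta\zeta]_{p'}\le[\beta]_{p'}\ \text{ for all }\beta\in\mathbb C. \tag{3}$$
In particular, $\Lambda_p$ is convex and stable under real linear contractions.

Write $\zeta=a+ib$, $\tau=\sqrt{p-1}$ and $A=1-|a|^2$. With $\beta=s+it$, condition (3) reads
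$$s^2(A-\tau^2|b|^2)+2st\,(1-\tau^2)\,a\cdot b+t^2(\tau^2A-|b|^2)\ge0 .$$
Every $\zeta\in\Lambda_p$ therefore satisfies
$$|b|^2\le\tau^2A,\qquad(1-\tau^2)^2(a\cdot b)^2\le A\,(\tau^2A-|b|^2). \tag{4}$$

**Lemma A.1.** *If $\sigma$ is real analytic, then $\mathcal F_{N,L}$ is regular on $\{|\operatorname{Re}\zeta|\le1,\ |\operatorname{Im}\zeta|\le\delta\}$ for some $\delta\in(0,1]$. The compact set $K$ can be taken convex and symmetric about $0$.*

*Proof.* On the real unit ball, all arguments of $\sigma$ lie in an interval $[-R,R]$ that depends only on $\sigma,N,L,L_0$. Choose $\eta>0$ such that the closed $\eta$-neighborhood $K$ of this interval lies in $\Sigma$, and let $M_1=\max_K|\sigma'|$.

Choose $\delta$ with $L(LM_1)^i\delta\le\eta$ for all $i<N$. By induction on $i<N$, every $g\in\mathcal G_i^d$ satisfies $|g(\zeta)-g(\operatorname{Re}\zeta)|\le L(LM_1)^i\delta$, and hence $g(\zeta)\in K$. ∎

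## B. Proof of Proposition 2.2

### B.1 An algebra of kernels

Let $\mathcal X\subset\Lambda_p$ be the real unit ball of $\ell_2$, and let $\Theta$ be a set. For $k:\Theta\times\Lambda_p\to\mathbb C$, define
$$\gamma_p(k)=\inf\ \sup_\theta\|a_\theta\|_{L_p(\mu)}\ \sup_{x\in\mathcal X}\|\phi_x\|_{L_{p'}(\mu)} .$$
The infimum runs over all complex factorizations $k(\theta,x)=\int a_\theta\phi_x\,d\mu$ on $\Theta\times\mathcal X$ with $\mu$ sigma-finite. Let $\mathcal B(\Theta)$ be the space of $k$ such that
$$\|k\|:=\max\{\sup|k|,\ \gamma_p(k)\}<\infty .$$

Product measures show that $\gamma_p$ is submultiplicative. It is also countably subadditive. Indeed, if $\gamma_p(k_n)<t_n$, rescale a factorization of $k_n$ so that $\|a_\theta\|_p^p\le t_n$ and $\|\phi_x\|_{p'}^{p'}\le t_n$, and take the disjoint union of the measure spaces. Thus $\mathcal B(\Theta)$ is a commutative unital Banach algebra under pointwise operations.

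If $T(\theta)$ is a real tensor in the Hilbert space $\ell_2^{\otimes n}$, then
$$\big\|(\theta,\zeta)\mapsto T(\theta)\cdot\zeta^{\otimes n}\big\|\le C_p\sup_\theta|T(\theta)|. \tag{5}$$
For the supremum this follows from $|\zeta|\le1$. For $\gamma_p$, write $T\cdot x^{\otimes n}=\mathbb E[W(T)W(x^{\otimes n})]$, where $W$ is an isonormal Gaussian process.

Call $k$ *elementary* if it is a finite sum of terms $c(\theta)\prod_{j=1}^n(v_j(\theta)\cdot\zeta)$, where $n\ge0$ and the maps $c:\Theta\to\mathbb C$ and $v_j:\Theta\to\ell_2(\mathbb R)$ are bounded. Let $\mathcal A(\Theta)$ be the closure of the elementary kernels in $\mathcal B(\Theta)$. It is a unital Banach algebra.

**Lemma B.1.** *The spectrum of $k$ in $\mathcal A(\Theta)$ is the closure of $k(\Theta\times\Lambda_p)$.*

*Proof.* The spectrum is the closed set of values $\chi(k)$ of the characters $\chi$, and point evaluations are characters. It remains to show that each $\chi(k)$ lies in the closure of the range. Characters have norm one and $\|\cdot\|$ dominates the supremum, so we may assume that $k$ is elementary.

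For each $\theta$, choose real orthonormal vectors $e_1(\theta),\dots,e_m(\theta)$ whose span contains all the vectors $v_j(\theta)$ that occur in $k$. Put $u_j(\theta,\zeta)=e_j(\theta)\cdot\zeta$. Then $k=\sum_\nu c_\nu u^\nu$ is a polynomial in $u_1,\dots,u_m$ with bounded coefficients $c_\nu(\theta)$. Let $z=(\chi(u_j))_{j\le m}$. We claim that $z\in\Lambda_p^m$.

Extend an isonormal process $W$ on $\ell_2$ complex-linearly, and set $\mathcal E(\xi)=\exp(W(\xi)-\xi\cdot\xi/2)$. Direct Gaussian computations give
$$\mathbb E[\mathcal E(\xi)\mathcal E(\eta)]=e^{\xi\cdot\eta},\qquad\|\mathcal E(\xi)\|_r=e^{[\xi]_r^2/2}.$$
For $\alpha\in\mathbb C^m$ and $\beta\in\mathbb C$, take $a_\theta=\mathcal E(\sum_j\alpha_je_j(\theta))$ and $\phi_x=\mathcal E(\beta x)$. This factorization bounds $\gamma_p$ in the inequality
$$\Big\|\exp\Big(\beta\sum_j\alpha_ju_j\Big)\Big\|\le\exp\Big(\tfrac12[\alpha]_p^2+\tfrac12[\beta]_{p'}^2\Big).$$
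The supremum obeys the same bound by duality and (3). Applying $\chi$ yields
$$\operatorname{Re}(\alpha\cdot\beta z)-\tfrac12[\alpha]_p^2\le\tfrac12[\beta]_{p'}^2 .$$
The maximum of the left side over $\alpha$ is $\frac12[\beta z]_{p'}^2$. The claim follows from (3).

Next, $\chi$ vanishes on the function $\sum_\nu|c_\nu-\chi(c_\nu)|^2$. This function of $\theta$ is therefore not invertible, so its infimum is zero. Hence $\chi(k)=\sum_\nu\chi(c_\nu)z^\nu$ is a limit of numbers
$$\sum_\nu c_\nu(\theta)z^\nu=k\Big(\theta,\sum_jz_je_j(\theta)\Big),$$
and these belong to $k(\Theta\times\Lambda_p)$. ∎

**Lemma B.2.** *Let $\lambda(\theta',\theta)$ be a real matrix whose rows are finitely supported and have $\ell_1$ norm at most one. Then*
$$(\mathsf Mk)(\theta',\zeta)=\sum_\theta\lambda(\theta',\theta)\,k(\theta,\zeta)$$
*maps $\mathcal A(\Theta)$ into $\mathcal A(\Theta')$.*

*Proof.* Averaging the functions $a_\theta$ shows that $\mathsf M:\mathcal B(\Theta)\to\mathcal B(\Theta')$ is a contraction. It thus suffices to treat $k=c\prod_{j=1}^n(v_j\cdot\zeta)$ with $c$ real, $|c|\le1$ and $|v_j|\le1$. The case $n=0$ is immediate.

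Fix $\theta'$ and write $\lambda_\theta=\lambda(\theta',\theta)$. Then $\mathsf Mk=T\cdot\zeta^{\otimes n}$, where
$$T=\sum_\theta\lambda_\theta\,c(\theta)\,v_1(\theta)\otimes\dots\otimes v_n(\theta).$$
The positive operator $S=\sum_{\theta,j}|\lambda_\theta|\,v_j(\theta)v_j(\theta)^\top$ has trace at most $n$. Let $P$ be the projection onto $m$ leading eigenvectors of $S$, and let $Q=I-P$. Then $\|QSQ\|_{\rm op}\le n/m$.

We have $T-P^{\otimes n}T=\sum_{j=1}^nT_j$, with $T_j=(P^{\otimes(j-1)}\otimes Q\otimes I^{\otimes(n-j)})T$. Expanding the square and applying Cauchy–Schwarz in $\tilde\theta$ gives
$$|T_j|^2\le\sum_{\theta,\tilde\theta}|\lambda_\theta|\,|\lambda_{\tilde\theta}|\,\big|Qv_j(\theta)\cdot Qv_j(\tilde\theta)\big|\le\sqrt{n/m}.$$

The kernel $(P^{\otimes n}T)\cdot\zeta^{\otimes n}$ is elementary on $\Theta'$, because its expansion in the $m$ eigenvectors has $m^n$ terms with coefficients bounded by one. By (5), its distance to $\mathsf Mk$ is at most $C_p\,n\,(n/m)^{1/4}$. Let $m\to\infty$. ∎

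### B.2 Induction over the layers

Let $\Theta_i$ be the set of all parameter choices for networks in $\bigcup_d\mathcal G_i^d$. Let $k_i(\theta,\zeta)$ be the output of network $\theta$ at $\zeta\in\Lambda_p$. The kernel $k_0$ is elementary.

Suppose that $k_i\in\mathcal A(\Theta_i)$ and $i<N$. By regularity and Lemma B.1, the spectrum of $k_i$ lies in $\Sigma$. Holomorphic functional calculus then defines $\sigma(k_i)\in\mathcal A(\Theta_i)$. This element is the pointwise composition $\sigma\circ k_i$, because evaluations are characters.

Now $k_{i+1}=c+L\,\mathsf M\sigma(k_i)$, where $c$ is the output bias and $\mathsf M$ is given by the output weights divided by $L$. Lemma B.2 shows that $k_{i+1}\in\mathcal A(\Theta_{i+1})$.

Hence $\gamma_p(k_i)<\infty$ for all $i\le N$. Since $k_i$ is real on $\Theta_i\times\mathcal X$, separating real and imaginary parts gives a real factorization on two copies of the measure space. Take the disjoint union over $i\le N$, normalize the features, and restrict them to $S^{d-1}\subset\mathcal X$. The result is an $L_p$-envelope. ∎

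## C. Proof of Theorem 2.3

### C.1 An envelope gives a holomorphic extension

Let $X\in\mathbb R^d$ and $\mathbf G\in\mathbb R^{m\times d}$ have independent standard Gaussian entries. For $\zeta\in\mathbb C^m$ and a polynomial $\varphi$ on $\mathbb R^d$, define
$$\Gamma_\zeta\varphi(\mathbf G)=\big(e^{(1-\zeta\cdot\zeta)\Delta/2}\varphi\big)(\mathbf G^\top\zeta).$$
This is a polynomial in $\zeta$. For real $\zeta$ in the unit ball, it equals $\mathbb E[\varphi(Y)\mid\mathbf G]$, where $Y=\mathbf G^\top\zeta+\sqrt{1-|\zeta|^2}\,X$.

The next lemma is a case of complex hypercontractivity (Lieb, 1990; Janson, 1997). We recall the standard interpolation argument.

**Lemma C.1.** *If $\zeta\in\Lambda_p^m$, then $\|\Gamma_\zeta\varphi(\mathbf G)\|_{p'}\le\|\varphi(X)\|_{p'}$.*

*Proof.* Let $r=p'\ge2$, and set
$$\Psi_t=e^{(1-t)(1-\zeta\cdot\zeta)\Delta/2}\varphi,\qquad Z_t=\sqrt t\,X+\sqrt{1-t}\,\mathbf G^\top\zeta,\qquad F_t=\Psi_t(Z_t).$$
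The function $|\cdot|^r$ is $C^2$ on $\mathbb C$. Its second derivative at $F=|F|e^{i\omega}$ in the direction $\xi$ is $r|F|^{r-2}[e^{-i\omega}\xi]_r^2$.

Differentiate $\mathbb E|F_t|^r$ and integrate by parts in the Gaussian variables. The terms with one derivative of $|\cdot|^r$ cancel, since $\partial_t\Psi_t+\frac12(1-\zeta\cdot\zeta)\Delta\Psi_t=0$. With $\omega=\arg F_t$ and $\beta_k=e^{-i\omega}\partial_k\Psi_t(Z_t)$, what remains is
$$\frac{d}{dt}\mathbb E|F_t|^r=\frac r2\,\mathbb E\Big[|F_t|^{r-2}\sum_{k=1}^d\big([\beta_k]_r^2-[\beta_k\zeta]_r^2\big)\Big].$$
This is nonnegative by (3). Compare $t=0$ and $t=1$. ∎

By density of polynomials, $\Gamma_\zeta$ extends to a contraction between the Gaussian $L_{p'}$ spaces. For each $\varphi$, the map $\zeta\mapsto\Gamma_\zeta\varphi$ is a uniform limit of polynomials on $\Lambda_p^m$, so it is holomorphic in the interior.

*Proof of (i).* Fix $f\in\mathcal F^m_{N,L}$. Choose measurable maps $V$ and $x$ that take finitely many values, such that $V(\mathbf G)$ is a contraction within $1/d$ of $\mathbf G/\|\mathbf G\|_{\rm op}$, and $x(X)\in S^{d-1}$ is within $1/d$ of $X/|X|$.

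For each value $V$, the envelope provides $a_V$ with $\|a_V\|_p\le\rho$ and $f(Vx)=\int a_V\phi_x\,d\mu$ on $S^{d-1}$. Put $\varphi_\omega(X)=\phi_{x(X)}(\omega)$ and
$$F_d(\zeta)=\int\mathbb E\big[a_{V(\mathbf G)}(\omega)\ \Gamma_\zeta\varphi_\omega(\mathbf G)\big]\,d\mu(\omega).$$
This is a finite sum of functions that are holomorphic in the interior of $\Lambda_p^m$. Hölder's inequality and Lemma C.1 give $|F_d|\le\rho$.

For real $\zeta$ with $|\zeta|<1$, we have $F_d(\zeta)=\mathbb Ef(V(\mathbf G)\,x(Y))$. As $d\to\infty$, we have $\mathbf G\mathbf G^\top/d\to I_m$, $\mathbf GY/d\to\zeta$ and $|Y|^2/d\to1$ in probability. Hence $F_d(\zeta)\to f(\zeta)$. By Montel's theorem, a subsequence of $(F_d)$ converges to the required extension. ∎

### C.2 A holomorphic extension gives regularity

*Proof of (ii).* Assume $(\mathrm H_p)$, and write $\tilde g$ for the extension of $g$. Let $\delta$ and $K$ be as in Lemma A.1. All constants below are independent of $d$, $g$ and $\zeta$.

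It suffices to find a compact set $K'\subset\Sigma$ that contains $\tilde g(\zeta)$ for all $g\in\mathcal G_i^d$ with $i<N$ and all $\zeta$ in the interior of $\Lambda_q^d$. Indeed, induction on $i$ and the identity theorem then show that running the network $g$ at $\zeta$ produces $\tilde g(\zeta)$. Regularity on all of $\Lambda_q$ follows by continuity, and Proposition 2.2 gives the envelope.

If $|\operatorname{Im}\zeta|\le\delta$, then $\tilde g(\zeta)\in K$. We may therefore assume that $|\operatorname{Im}\zeta|>\delta$.

*Step 1: reduction to one variable.* We have $|1-\zeta\cdot\zeta|\ge\operatorname{Re}(1-\zeta\cdot\zeta)\ge\delta^2$. So $\zeta$ satisfies the inequality defining $\Lambda_p$ with slack at least $(p-q)\delta^2$. The origin satisfies it with slack $2p-2$.

The slack is Lipschitz on bounded sets, uniformly in $d$. By convexity there is thus $r\in(0,\delta]$ such that the $r$-neighborhood of the segment $[0,\zeta]$ lies in the interior of $\Lambda_p^d$. Let $D=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<r\}$.

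For $s\in[-1,1]$, the function $L\sigma(sg)$ belongs to $\mathcal G_{i+1}^d$. For $z\in D$, let $H(s,z)$ be the value at $z\zeta$ of the extension of $\sigma(sg)$, and let $G(z)=\tilde g(z\zeta)$. Then $|H|\le M/L$ and $|G|\le M$. For $|z|<r$ we have $G(z)\in K$ and $H(s,z)=\sigma(sG(z))$. By Vitali's theorem, $H$ is continuous on $[-1,1]\times D$.

*Step 2: analyticity in $s$.* Let $c_n(z)$ be the coefficients of $H(\cdot,z)$ in the Chebyshev polynomials $\mathsf T_n$. They are holomorphic on $D$ and bounded by $2M/L$.

Since $[-1,1]\cdot K=K$ is compact in $\Sigma$, the functions $s\mapsto\sigma(su)$ with $u\in K$ are holomorphic and uniformly bounded on a fixed ellipse around $[-1,1]$. Hence $|c_n(z)|\le C\vartheta^n$ for $|z|<r$, with $\vartheta<1$.

The two-constants theorem now gives $|c_n(z)|\le C_1\vartheta_1^n$, with $\vartheta_1<1$, on $D'=\{\operatorname{dist}(z,[0,1])<r/2\}$. So $\sum_nc_n(z)\mathsf T_n(s)$ is holomorphic on $E\times D'$, for a fixed open ellipse $E\supset[-1,1]$. For small $|s|$, the identity theorem shows that this sum equals $\sigma(sG(z))$ for all $z\in D'$.

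*Step 3: conclusion.* Taking $z=1$ shows that $\sigma$ continues analytically from the origin to the convex set $G(1)E$. Therefore $G(1)E\subset\Sigma$.

The ellipse $E$ contains a disc of some radius $c>0$ about $1$, and $\Sigma$ contains a disc of some radius $\eta>0$ about $0$. It follows that
$$\operatorname{dist}\big(G(1),\mathbb C\setminus\Sigma\big)\ge\max\{c|G(1)|,\ \eta-|G(1)|\}\ge\frac{c\eta}{1+c}.$$
Since $|G(1)|\le M$, the values $\tilde g(\zeta)=G(1)$ lie in a fixed compact subset of $\Sigma$. ∎

## D. Proof of Theorem 2.1

For a function $\psi$ on $\{\pm1\}^n$ with values in a Banach space, write $\psi(\epsilon)=\sum_S\hat\psi(S)\epsilon^S$ for its Walsh expansion. Set $T_r\psi=\sum_Sr^{|S|}\hat\psi(S)\epsilon^S$.

**Theorem D.1 (Pisier, 1982).** *Let $B$ be a Banach space that does not contain the spaces $\ell_1^n$ uniformly, and let $B_{\mathbb C}$ be its complexification. There are $\vartheta\in(0,\pi/2)$ and $C<\infty$ such that $T_{e^{-z}}$ has norm at most $C$ on $L_2(\{\pm1\}^n;B_{\mathbb C})$, for all $n$ and all $z$ with $|\arg z|<\vartheta$.*

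(a)⇒(b). By (4), the set in Lemma A.1 contains $\Lambda_p$ for $p=1+\delta^2$. Apply Proposition 2.2.

(b)⇒(c)⇒(d). These implications were noted in Sec. 1.

(d)⇒(a). Fix $L$, let $h(t)=L\sigma(Lt)$, and apply Theorem D.1 to the $\ell_2$-sum of the $B_d$. For $\epsilon\in\{\pm1\}^d$, let $\psi(\epsilon)\in B_d$ be the network $x\mapsto h(\epsilon\cdot x/\sqrt d)$. Define the polynomial
$$P_d(r)=\mathbb E_\epsilon\Big[\big(T_r\psi(\epsilon)\big)\big(\epsilon/\sqrt d\big)\Big].$$

Evaluations have norm at most one on $B_d$, and $T_{-r}\psi(\epsilon)=T_r\psi(-\epsilon)$. So the $P_d$ are uniformly bounded on
$$U=\{0\}\cup\{\pm e^{-z}:\ |\arg z|<\vartheta\}.$$
This set contains $(-1,1)$ and the disc of radius $e^{-\pi\cot\vartheta}$ about $0$. In particular, it is open.

For $r\in(-1,1)$ we have $P_d(r)=\mathbb E\,h(d^{-1}\sum_j\xi_j)$, where the $\xi_j$ are independent signs with mean $r$. Hence $P_d(r)\to h(r)$. By Montel's theorem, $h$ extends holomorphically to $U$. Thus $\sigma$ is real analytic on $(-L,L)$.

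Finally, an entire $\sigma$ is bounded on bounded sets, so every $\mathcal F_{N,L}$ is regular on $\Lambda_2$. Proposition 2.2 then recovers the known Hilbertian envelopes. Conversely, suppose that these exist for all $L$. Theorem 2.3(i) with $p=2$ and $d=1$ extends $\sigma$ holomorphically to the disc of radius $L$, for every $L$. ∎

## E. Proof of Theorem 2.4

**Lemma E.1.** *Let $\sigma$ be real analytic, and suppose that $\mathcal F_{N,L}$ has a $\kappa$-convex envelope of radius $\rho$. Let $f\in\mathcal F^m_{N,L}$, and let $a,u\in\mathbb R^m$ satisfy $|a\pm u|\le1$. Then $h(t)=f(a+tu)$ satisfies*
$$\frac{|h^{(k)}(0)|}{k!}\le\rho\Big(\frac e\kappa\Big)^{k/2}\qquad\text{for all }k\ge0 .$$

*Proof.* The case $k=0$ holds because $a$ is the projection of a point of $S^m$. Let $k\ge1$. By continuity we may assume that $|a\pm u|<1$.

Put $\theta=(1+|a|^2-|u|^2)/2\in(0,1)$. Then
$$\theta-|a|^2=1-\theta-|u|^2\ge|a\cdot u| .$$
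So the Gram matrix of $(a,u)$ is dominated by $\operatorname{diag}(\theta,1-\theta)$. For each $\epsilon\in\{\pm1\}^n$, the map
$$V_\epsilon(x_0,x')=\frac{x_0}{\sqrt\theta}\,a+\frac{\epsilon\cdot x'}{\sqrt{n(1-\theta)}}\,u$$
is therefore a contraction from $\mathbb R^{1+n}$ to $\mathbb R^m$. Let $\psi(\epsilon)=f\circ V_\epsilon\in B_{n+1}$.

Write $\psi=\psi_0+\epsilon_n\psi_1$, where $\psi_0$ and $\psi_1$ do not depend on $\epsilon_n$. Inequality (2) gives $\mathbb E\|\psi\|^2\ge\mathbb E\|\psi_0\|^2+\kappa\,\mathbb E\|\psi_1\|^2$. Iterating over the coordinates yields
$$\sum_S\kappa^{|S|}\|\hat\psi(S)\|^2\le\mathbb E\|\psi\|^2\le\rho^2 .$$

For $|S|=k$, evaluate $\hat\psi(S)$ at the unit vector $(\sqrt\theta,\ \sqrt{(1-\theta)/k}\,\mathbf 1_S)$. The value does not depend on $S$, and as $n\to\infty$ it equals
$$\mathbb E\Big[\epsilon^S\,h\Big(\frac1{\sqrt{nk}}\sum_{j\in S}\epsilon_j\Big)\Big]=(nk)^{-k/2}\big(h^{(k)}(0)+o(1)\big).$$
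There are $\binom nk\sim n^k/k!$ such sets. Hence $\kappa^k\,h^{(k)}(0)^2\le\rho^2\,k!\,k^k$, and we conclude with $k^k\le e^kk!$. ∎

*Proof of the theorem.* Let $p=1+\kappa/13$, $\tau=\sqrt{p-1}$ and $\tau'=2\tau/(1-\tau^2)$. Since $\tau^2\le1/13$, we have $\tau'^2\le13\kappa/36$.

For $a+ib\in\Lambda_p^m$, put $u=b/\tau'$ and $A=1-|a|^2$. By (4) and the arithmetic-geometric mean inequality,
$$|a\pm u|^2\le|a|^2+\frac{|b|^2}{4\tau^2}+\sqrt{A\Big(A-\frac{|b|^2}{\tau^2}\Big)}\le1-\frac{|b|^2}{4\tau^2}\le1 .$$
Lemma E.1 therefore bounds the terms $t_k(a,b)=\frac{i^k}{k!}D^kf(a)[b,\dots,b]$ by $\rho\,(13e/36)^{k/2}$.

Since $13e<36$, the series $F=\sum_kt_k$ converges uniformly on $\Lambda_p^m$, with a bound independent of $f$ and $m$. Its sum is continuous and equals $f$ when $b=0$.

We have $i\,\partial_{b_j}t_{k+1}=-\partial_{a_j}t_k$, so
$$(\partial_{a_j}+i\,\partial_{b_j})\sum_{k\le n}t_k=\partial_{a_j}t_n .$$
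The right side tends to zero in the sense of distributions. Thus $F$ satisfies the Cauchy–Riemann equations weakly, and it is holomorphic in the interior of $\Lambda_p^m$.

This proves $(\mathrm H_p)$, and Theorem 2.3(ii) gives the first assertion. The bounds on $\kappa^*$ follow, since an $L_p$-envelope is $(p-1)$-convex. ∎

## F. Proofs for the Examples

### F.1 Proof of Corollary 3.1

Given $t_0\ge0$, put $t_{i+1}=\tan(Lt_i)$. By induction on $N$, the numbers $Lt_0,\dots,Lt_{N-1}$ are all smaller than $\pi/2$ if and only if $t_0<\tau_N$. Moreover $t_N\to\infty$ as $t_0\uparrow\tau_N$.

*Sufficiency.* Let $t_0=\sqrt{p-1}<\tau_N$. For $|y|<\pi/2$,
$$|\operatorname{Im}\tanh(x+iy)|=\frac{|\sin2y|}{\cosh2x+\cos2y}\le\tan|y| .$$
By (4) and induction on $i<N$, the networks $g\in\mathcal G_i^d$ are uniformly bounded on $\Lambda_p$ and satisfy $|\operatorname{Im}g|\le Lt_i<\pi/2$ there. The class is thus regular on $\Lambda_p$, and Proposition 2.2 applies.

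*Necessity.* Let $h_0(t)=t$ and $h_{j+1}=\tanh(Lh_j)$, so that $Lh_N\in\mathcal G_N^1$. The function $h_N$ continues analytically along the segment $i[0,\tau_N)$. There $h_N(it_0)=it_N$, which is unbounded.

If $p\ge1+\tau_N^2$, this segment lies in the interior of $\Lambda_p^1$, and Theorem 2.3(i) rules out an $L_p$-envelope. The Taylor series of $h_N$ at $0$ also has radius of convergence at most $\tau_N$. Lemma E.1 with $a=0$ and $u=1$ then gives $\kappa\le e\tau_N^2$ for every $\kappa$-convex envelope. ∎

### F.2 The remaining claims of Section 3

The sequence $\tau_N$ decreases strictly to the largest root of $L\tau=\arctan\tau$. This root is positive exactly when $L<1$, and it is at least one exactly when $L\le\pi/4$. For $L=1$ we have $\tau_{N+1}^{-2}-\tau_N^{-2}\to2/3$. For $L>1$, the ratios $L\tau_{N+1}/\tau_N=1-O(\tau_N^2)$ have a convergent positive product. This gives the four regimes.

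The logistic, Swish and softplus functions are holomorphic on the strip $|\operatorname{Im}z|<\pi$ and unbounded along $i[0,\pi)$. For $N=1$, Proposition 2.2 and Theorem 2.3(i) therefore show that an $L_p$-envelope exists exactly when $L\sqrt{p-1}<\pi$.

On that strip, the softplus satisfies $|\operatorname{Im}\sigma(z)|=|\arg(1+e^z)|\le|\operatorname{Im}z|$. If $L\le1$, all arguments of $\sigma$ on $\Lambda_2$ are thus bounded and have imaginary part at most one in absolute value. The class is then regular on $\Lambda_2$ at every depth.

The first and last rows of Table 1 follow from Theorem 2.1, since the activations in the first row are entire and those in the last row are not analytic at $0$.
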